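# A Short Proof of the VIPeR Bound for Offline RL with Neural Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the sub-optimality bound of Nguyen-Tang and Arora (2023) for Value Iteration with Perturbed Rewards (VIPeR). One VC inequality controls the initialization, one contraction controls gradient descent, and one ridge-regression identity compares the estimation error with the injected noise. We obtain the original bound with the same leading factor and without its additive $\tilde{\mathcal O}(1/K')$ term, for adaptively collected data and polynomially wide ReLU networks. The printed algorithm needs a repair, because it adds a $d$-dimensional Gaussian to an $md$-dimensional weight vector. We show that the theorem is false if this Gaussian is simply taken to be $md$-dimensional, and we prove the bound for a repair with the same linearization.

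## 1 Introduction

In offline reinforcement learning (RL), a policy must be chosen from logged trajectories. The learner cannot test an action that looks good by accident, so a standard safeguard is *pessimism*: plan with values that are lower bounds on the truth (Jin et al., 2021).

Nguyen-Tang and Arora (2023), henceforth NA, obtain pessimism without computing confidence regions. Their algorithm, VIPeR, fits several neural networks to randomly perturbed targets and keeps the smallest prediction. The proof of their main theorem passes through eleven lemmas and three auxiliary gradient descent sequences. It also imports results on network linearization and random-feature approximation. We ask *how much of this machinery the guarantee needs.*

Three elementary lemmas suffice. We compare the network iterates directly with a ridge solution, which removes the auxiliary sequences. We bound the bias through inner products alone, so no Bellman backup has to be approximated by a finite network. Finally, the confidence width is at least $1/(3\sqrt{K'})$, where $K'$ is the number of samples per step, and it therefore absorbs all finite-width errors. Pessimism then holds exactly.

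The theorem cannot be proved for the algorithm exactly as printed, as Proposition 1 shows. We repair the way the regularizer noise enters (Section 4). When the noise level is itself computed from adaptive data, we also round one term in it down to an integer (Remark 2). Neither change restricts the MDP or the data, and neither enlarges the bound.

## 2 Related Work

**Randomized value functions.** Taking an extreme of several perturbed fits is due to Ishfaq et al. (2021) in online RL, and NA adapted it to pessimism. Osband et al. (2018, Lemma 3) showed that, in linear models, perturbing the regularizer is equivalent to adding a fixed random function. He et al. (2020) explained why ensembles of wide networks have too little variance, and corrected this by adding a fixed Jacobian–vector product. Our repair is their device, and our counterexample exploits the missing variance they describe. Sun et al. (2025) analyze neural ensembles for online bandits under eigenvalue assumptions on the arm set.

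**Pessimism with function approximation.** The passage from pessimistic values to a sub-optimality bound is due to Jin et al. (2021), whose extended version also treats kernels with data splitting. NA's optimization analysis follows Zhou et al. (2020). Calvo-Ordoñez et al. (2026) analyze regularized training for smooth activations, which excludes ReLU. We know of no other proof of the VIPeR theorem. Section A.1 credits the remaining ingredients.

## 3 Preliminaries

### 3.1 Episodic Markov decision processes (MDPs)

The MDP has horizon $H$, transition kernels $\mathbb P_h$, and rewards in $[0,1]$ with means $r_h$. Its state-action set $\mathcal X=\mathcal S\times\mathcal A$ consists of $SA<\infty$ unit vectors in $\mathbb R^d$. The Bellman operator is $\mathbb B_hV=r_h+\mathbb P_hV$. We write $V_h^\pi,Q_h^\pi$ for the values of a policy $\pi$, and $V_h^*,Q_h^*,d_h^*$ for the values and occupancy of an optimal policy $\pi^*$. Set
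$$\mathrm{SubOpt}(\pi;s_1)=V_1^*(s_1)-V_1^\pi(s_1),$$
and let $\mathrm{SubOpt}(\pi)$ be its mean over the initial state.

**Offline regime.** The data are $K$ trajectories, generated in order and possibly adaptively. Given everything up to and including $x_h^k=(s_h^k,a_h^k)$, the reward $r_h^k$ has mean $r_h(x_h^k)$, and $s_{h+1}^k\sim\mathbb P_h(\cdot\mid x_h^k)$. The learner's random seeds are independent of the data.

**Notation.** We write $n=K'=K/H$, assumed to be an integer. Step $h$ uses the trajectories in $\mathcal I_h=\{(H-h)n+1,\dots,(H-h+1)n\}$. Unmarked norms are Euclidean or spectral, and $\Phi$ is the standard normal distribution function.

### 3.2 Overparameterized neural networks

For $W=(w_1,\dots,w_m)\in\mathbb R^{md}$ with $m$ even, put $\phi_w(x)=x\,\mathbf 1\{w^\top x\ge0\}$ and
$$f(x;W)=\frac1{\sqrt m}\sum_{l=1}^m b_l\max\{w_l^\top x,0\},\qquad g(x;W)=\nabla_Wf(x;W)=\frac1{\sqrt m}\big(b_l\phi_{w_l}(x)\big)_{l\le m}.$$
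The initialization $W_0$ draws $w_l\sim\mathcal N(0,I_d/d)$ and uniform signs $b_l$ independently for $l\le m/2$, and sets $(w_{l+m/2},b_{l+m/2})=(w_l,-b_l)$. The signs are not trained. Thus $f(\cdot;W_0)=0$, $\|g(x;W)\|\le1$, and $f$ is $1$-Lipschitz in $W$. We abbreviate $g(x)=g(x;W_0)$.

## 4 Algorithm

NA regularize by $\frac\lambda2\|W+\zeta-W_0\|^2$ with $\zeta\sim\mathcal N(0,\sigma^2I_d)$, although $W\in\mathbb R^{md}$. Their Lemma E.2 needs $\zeta$ to be isotropic in $\mathbb R^{md}$, while their Lemma F.1 needs $\|\zeta\|=\tilde{\mathcal O}(\sigma\sqrt d)$. These requirements are incompatible.

We therefore split $\zeta$. Let $\Pi$ be an orthogonal projection of rank at most $p$, which may depend on the initialization. The part $\Pi\zeta$ enters the regularizer, and the rest enters through the tangent features.

> **Algorithm 1 (VIPeR with projection $\Pi$).** Set $\tilde V_{H+1}=0$. For $h=H,\dots,1$:
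>
> 1. For each $i\in[M]$, draw fresh independent $\xi\sim\mathcal N(0,\sigma^2I_n)$ and $\zeta\sim\mathcal N(0,\sigma^2\lambda^{-1}I_{md})$. Put $F(x;W)=f(x;W)-\langle g(x),(I-\Pi)\zeta\rangle$. Starting at $W_0$, take $J$ gradient steps of size $\eta$ on
> $$\frac12\sum_{k\in\mathcal I_h}\Big(F(x_h^k;W)-r_h^k-\tilde V_{h+1}(s_{h+1}^k)-\xi_k\Big)^2+\frac\lambda2\|W+\Pi\zeta-W_0\|^2 .$$
> Let $F_h^i$ be $F(\cdot;W)$ at the last iterate.
> 2. Let $\tilde Q_h$ be $\min_iF_h^i$ clipped to $[0,(H-h+1)(1+\psi)]$.
> 3. Let $\tilde\pi_h$ be greedy for $\tilde Q_h$, and set $\tilde V_h(s)=\max_a\tilde Q_h(s,a)$.

After linearization and a translation of $W$, every $\Pi$ gives the same ridge problem, which is the one NA analyze. Two choices matter.

- **$\Pi=0$.** The width needs to be only polynomial in the parameters used by NA. Each prediction costs one extra Jacobian–vector product, and no matrix is inverted.
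- **$\Pi$ projects onto $\mathrm{span}\{g(x):x\in\mathcal X\}$.** Then $F=f$, so this is NA's pseudocode with only the law of $\zeta$ changed. Here $p=SA$, so the width we require is also polynomial in $SA$.

## 5 Sub-optimality Analysis

We use the definitions and assumptions of NA.

**Definition 1 (Neural tangent kernel and effective dimension).** Let $K_{ntk}(x,x')=\mathbb E_w\langle\phi_w(x),\phi_w(x')\rangle$, where $w\sim\mathcal N(0,I_d/d)$. Let $\mathcal K_h$ be its Gram matrix on $(x_h^k)_{k\in\mathcal I_h}$. The effective dimension $\tilde d$ is defined by
$$\gamma:=\tilde d\log(1+n/\lambda)=\max_h\log\det(I+\mathcal K_h/\lambda).$$
Since $K_{ntk}(x,x)=1/2$, we have $\gamma\le n$ when $\lambda\ge1$.

**Definition 2 (Target class).** $\mathcal Q^*$ consists of the functions $q(x)=\mathbb E_w\langle v(w),\phi_w(x)\rangle$ with $\sup_w\|v(w)\|<B$.

**Assumption 5.1 (Completeness).** $\mathbb B_hV\in\mathcal Q^*$ for all $h$ and all $V:\mathcal S\to[0,H+1]$.

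Fix $\delta\in(0,1)$ and $\psi\ge0$. Set
$$\lambda=1+\frac HK,\qquad M=\left\lceil\log\frac{HSA}\delta\Big/\log\frac1{1-\Phi(-1)}\right\rceil,\qquad L=\sqrt{2\log\frac{MSAH}\delta},$$
$$\sigma(t)=1+\sqrt\lambda B+(H+1)\sqrt{t+2+2\log(3H/\delta)} .$$
The training conditions involve a radius and an accuracy,
$$R=3\sigma(n)\sqrt{(n+p)\log\frac{12(n+p)MH}\delta},\qquad\epsilon=\frac1{126\,n^{3/2}R}.$$
For a sufficiently large absolute constant $C$, we require
$$m\ge Cd^2R^2\epsilon^{-6},\qquad0<\eta\le(\lambda+n)^{-1},\qquad J\ge\eta^{-1}\log(1/\epsilon).\tag{1}$$

**Theorem 1.** *Suppose Assumption 5.1 and (1) hold, and run Algorithm 1 with $\sigma=\sigma(\lfloor\gamma\rfloor)$. With probability at least $1-m^{-2}-2\delta$, every $s_1\in\mathcal S$ satisfies*
$$\mathrm{SubOpt}(\tilde\pi;s_1)\le\sigma\Big(1+\sqrt{2\log(MSAH/\delta)}\Big)\,\mathbb E_{\pi^*}\Big[\sum_{h=1}^H\|g(s_h,a_h)\|_{\Lambda_h^{-1}}\,\Big|\,s_1\Big],$$
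*where $\Lambda_h=\lambda I+\sum_{k\in\mathcal I_h}g(x_h^k)g(x_h^k)^\top$.*

**Remark 1.** NA state this bound with an additional $\tilde{\mathcal O}(1/K')$, failure probability $MHm^{-2}+2\delta$, and $\psi=1$. For $p=0$ and $\eta\asymp(\lambda+n)^{-1}$, condition (1) asks for
$$m\ge\mathrm{poly}\big(n,H,d,B,\log(3M/\delta)\big),\qquad J\gtrsim n\log\big(n(H+B)\log(3M/\delta)\big).$$
The same dependence on $\log(M/\delta)$ appears in the explicit conditions of their Section C.2.

**Remark 2.** NA's martingale argument treats $\sigma$ as nonrandom, although $\gamma$ depends on the whole dataset. The floor deals with this dependence and has no other role. Theorem 1 also holds with $\sigma=\sigma(t)$ for any nonrandom $t$ satisfying $\gamma\le t\le n$. For independent trajectories it holds with the unrounded $\sigma=\sigma(\gamma)$. Section C.3 proves all three cases.

NA's explicit rate follows under their coverage condition, which we write in the conditional form that adaptive data require.

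**Assumption 5.2 (Optimal-policy concentrability).** For all $h,k,x$, the probability that $x_h^k=x$ given the earlier trajectories is at least $d_h^*(x)/\kappa$.

**Theorem 2.** *In the setting of Theorem 1, suppose Assumption 5.2 also holds. With probability at least $1-m^{-2}-3\delta$,*
$$\mathrm{SubOpt}(\tilde\pi)\le\frac{2\tilde\sigma\kappa H}{\sqrt n}\left(\sqrt{2\gamma+1}+\sqrt{\frac{\log(H/\delta)}\lambda}\right),\qquad\tilde\sigma=\sigma\Big(1+\sqrt{2\log(SAH/\delta)}\Big).$$

The last result shows that some repair is necessary. The proofs of the theorems do not use it.

**Proposition 1.** *Let $H=1$, $d=3$, $SA=4$, $B=10$, $\psi=1$ and $\delta=0.1$. Run Algorithm 1 with $\Pi=I$ and $\zeta\sim\mathcal N(0,\sigma^2I_{md})$, where $\sigma=\sigma(\gamma)$. Take any polynomially bounded width $m\ge n^{50}$, $J=2n^2$, and $\eta=c_0/(\lambda+n)$ with any fixed $c_0\in(0,1]$.*

*For all large $n$ there is an instance with i.i.d. data, satisfying both assumptions, and a state $s$ such that*
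$$\mathrm{SubOpt}(\tilde\pi;s)\ge n^{-1/4}/13$$
*with probability tending to one, while the bound of Theorem 1 at $s$ is $\mathcal O(\sqrt{\log n/n})$.*

## 6 Conclusion

Once the regularizer noise is injected consistently, each member of the VIPeR ensemble is a ridge estimate plus a Gaussian, up to an error smaller than the confidence width. The standard deviation of the Gaussian bounds the remaining errors. The minimum of the ensemble is therefore pessimistic, and the sub-optimality bound follows.

## A Proof of Theorem 1 and Theorem 2

### A.1 Technical review and proof overview

**Technical review.** The data splitting and the Gaussian minimum argument are as in NA. Identity (3) below is the variance decomposition of Vakili et al. (2021, Proposition 1). VC bounds over random neurons appear in Ji et al. (2020) and Xu and Zhu (2021), and counting activation changes is standard (Du et al., 2019). The split of the gradient error in Section C.2 is that of Zhou et al. (2020) and NA, applied here around a fixed point.

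**Proof overview.** The table shows what replaces each part of the original proof. Beyond Hoeffding's inequalities and Gaussian tails, the only result used without proof is the classical VC inequality.

| Task | NA | Here |
|---|---|---|
| Initialization | Imported linearization and kernel theorems | One VC event |
| Optimization | Three auxiliary sequences and a loss-descent lemma | One contraction |
| Bias | Imported random-feature approximation | Cauchy–Schwarz |
| Sampling noise | Kernel martingale bound and resolvent comparison | Finite-dimensional martingale bound |
| Finite-width errors | Three error terms and a cutoff margin | Absorbed by the confidence width |

### A.2 Proof of Theorem 1

Write $u_h(x)=\|g(x)\|_{\Lambda_h^{-1}}$. The following lemma is proved in Section B.

**Lemma A.1.** *With probability at least $1-m^{-2}-2\delta$, for every $h$ with $\tilde V_{h+1}\le H$ and every $x\in\mathcal X$,*
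$$0\le\mathbb B_h\tilde V_{h+1}(x)-\min_iF_h^i(x)\le\sigma(1+L)\,u_h(x).$$

*Proof of Theorem 1.* Work on this event. Suppose $\tilde V_{h+1}\le V_{h+1}^{\tilde\pi}$, which is true for $h=H$. Then the lemma applies, and $0\le\mathbb B_h\tilde V_{h+1}\le Q_h^{\tilde\pi}\le H-h+1$. Clipping therefore moves $\min_iF_h^i$ toward $\mathbb B_h\tilde V_{h+1}$ without passing it, so
$$0\le\mathbb B_h\tilde V_{h+1}-\tilde Q_h\le\sigma(1+L)u_h.\tag{2}$$
In particular $\tilde Q_h\le Q_h^{\tilde\pi}$, and hence $\tilde V_h\le V_h^{\tilde\pi}$. By induction this and (2) hold for all $h$. Since $\tilde V_h(s)\ge\tilde Q_h(s,a)$ for every $a$,
$$(V_h^*-\tilde V_h)(s)\le\mathbb E_{a\sim\pi_h^*(\cdot|s)}\Big[\sigma(1+L)u_h(s,a)+\mathbb P_h(V_{h+1}^*-\tilde V_{h+1})(s,a)\Big].$$
Iterate this inequality and use $\tilde V_1\le V_1^{\tilde\pi}$. ∎

### A.3 Proof of Theorem 2

Fix $h$, and let $x_1,\dots,x_n$ be its training inputs in order. Put
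$$\Sigma_k=\lambda I+\sum_{j<k}g(x_j)g(x_j)^\top,\qquad a_k=\|g(x_k)\|_{\Sigma_k^{-1}}\in[0,\lambda^{-1/2}].$$
Let $\mathbb E_k$ condition on the initialization and the trajectories preceding that of $x_k$. Since $\Sigma_k\preceq\Lambda_h$, Assumption 5.2 gives $\mathbb E_{x\sim d_h^*}u_h(x)\le\kappa\,\mathbb E_ka_k$ for every $k$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/H$,
$$\frac n\kappa\,\mathbb E_{x\sim d_h^*}u_h(x)\le\sum_ka_k+\sqrt{n\log(H/\delta)/\lambda}.$$
The event of Lemma A.1 includes (5) below. With the matrix determinant lemma, this gives
$$\sum_ka_k^2\le2\sum_k\log(1+a_k^2)=2\log\det(\Lambda_h/\lambda)\le2\gamma+1.$$
Thus $\sum_ka_k\le\sqrt{n(2\gamma+1)}$. Sum over $h$ and apply Theorem 1.

It remains to check that $\sigma(1+L)\le2\tilde\sigma$. With $\ell=\log(SAH/\delta)$ we have $M\le6\ell+1$. Hence $L^2=2\ell+2\log M\le2\ell+M\le8\ell+1$, and $L\le1+2\sqrt{2\ell}$. ∎

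## B Proof of Lemma A.1

### B.1 Preparation

Fix $h$ and drop it from the notation. Number the samples of step $h$ as $(x_k,r_k,s_k')_{k\le n}$. Let $G=[g(x_1),\dots,g(x_n)]$, so that $\Lambda=\lambda I+GG^\top$. For a query $x$, define the ridge weights and the residual feature by
$$\alpha=G^\top\Lambda^{-1}g(x),\qquad\rho=\lambda\Lambda^{-1}g(x)=g(x)-G\alpha.$$
Writing $u=u_h(x)$ and expanding $\Lambda^{-1}=\Lambda^{-1}(GG^\top+\lambda I)\Lambda^{-1}$ gives
$$u^2=\|\alpha\|^2+\|\rho\|^2/\lambda.\tag{3}$$

We use three lemmas, proved in Section C. The first two hold for any $R\ge1$ and $0<\epsilon\le1/(14n)$ satisfying (1).

**Lemma B.1 (Initialization).** *With probability at least $1-m^{-2}$, for all $x,x'\in\mathcal X$ and $\|\theta\|\le3R$:*

- (a) $|\langle g(x),g(x')\rangle-K_{ntk}(x,x')|\le\epsilon^2$;
- (b) $\|g(x;W_0+\theta)-g(x)\|\le2\epsilon$;
- (c) $|f(x;W_0+\theta)-f(x;W_0)-\langle g(x),\theta\rangle|\le6\epsilon R$.

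Part (a) has two consequences. First,
$$u^2\ge\frac{\|g(x)\|^2}{\lambda+n}\ge\frac{1/2-\epsilon^2}{3n}\ge\frac1{9n}.\tag{4}$$
Second, $G^\top G\preceq\mathcal K_h+n\epsilon^2I$, so $I+G^\top G/\lambda\preceq(1+n\epsilon^2)(I+\mathcal K_h/\lambda)$. Therefore
$$\log\det(\Lambda/\lambda)=\log\det(I+G^\top G/\lambda)\le\gamma+n^2\epsilon^2\le\gamma+\tfrac12.\tag{5}$$

**Lemma B.2 (Gradient descent).** *Assume (b) and (c). Let $\|z\|^2+\lambda\|c\|^2\le R^2$ and $\theta^*=\Lambda^{-1}(Gz+\lambda c)$. Run gradient descent on*
$$\frac12\sum_k\big(f(x_k;W_0+\theta)-z_k\big)^2+\frac\lambda2\|\theta-c\|^2,$$
*starting from $\theta_0=0$ or from any $\theta_0$ within distance $R$ of $\theta^*$. Then, for all $x\in\mathcal X$,*
$$|f(x;W_0+\theta_J)-\langle g(x),\theta^*\rangle|\le21n\epsilon R.$$

**Lemma B.3 (Sampling noise).** *Let $\bar V=\min\{\tilde V_{h+1},H\}$ and $\nu_k=r_k+\bar V(s_k')-\mathbb B_h\bar V(x_k)$. Outside an event of probability $\delta/3$, part (a) implies that, for all $h$,*
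$$\|G\nu\|_{\Lambda^{-1}}\le\sigma-1-\sqrt\lambda B.$$

### B.2 Proof of Lemma A.1

**Step 1: The Gaussian events.** Condition on the data and the initialization, which fixes $\sigma$, $\alpha$ and $\rho$. For ensemble member $i$, with noises $\xi,\zeta$, put $Z_i=\alpha^\top\xi-\rho^\top\zeta$. By (3), the $Z_i$ are independent $\mathcal N(0,\sigma^2u^2)$ variables. Hence
$$-L\sigma u\le\min_iZ_i\le-\sigma u\quad\text{for all }(h,x),\tag{6}$$
except with probability $HSA\big[\frac M2e^{-L^2/2}+(1-\Phi(-1))^M\big]\le3\delta/2$.

Next consider the vector $(\xi+G^\top(I-\Pi)\zeta,\ \sqrt\lambda\,\Pi\zeta)$, writing its second part in an orthonormal basis of the range of $\Pi$. It has at most $n+p$ centered Gaussian coordinates, each of variance at most $2\sigma^2$. Except with probability $\delta/6$, for all $h$ and $i$ these coordinates have absolute value at most
$$2\sigma\sqrt{\log(12(n+p)MH/\delta)}.\tag{7}$$

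Work on these events and those of Lemmas B.1 and B.3. The total failure probability is at most $m^{-2}+2\delta$. Fix $h$ with $\tilde V_{h+1}\le H$. Put $q=\mathbb B_h\tilde V_{h+1}$ and $y_k=r_k+\tilde V_{h+1}(s_k')=q(x_k)+\nu_k$.

**Step 2: Optimization error.** Member $i$ runs the iteration of Lemma B.2 with
$$z=y+\xi+G^\top(I-\Pi)\zeta,\qquad c=-\Pi\zeta.$$
The norm condition follows from (7) and $0\le y_k\le H+1\le\sigma\le\sigma(n)$. Since $\langle g(x),\theta^*\rangle=\alpha^\top z+\rho^\top c$ and $G\alpha=g(x)-\rho$,
$$\langle g(x),\theta^*\rangle-\langle g(x),(I-\Pi)\zeta\rangle=\alpha^\top y+Z_i.$$
Lemma B.2 and (4) now give
$$|F_h^i(x)-\alpha^\top y-Z_i|\le21n\epsilon R=\frac1{6\sqrt n}\le\frac u2.\tag{8}$$

**Step 3: Estimation error.** Completeness gives $q\in\mathcal Q^*$. By Cauchy–Schwarz, and then by expanding the square and using (a),
$$\Big|q(x)-\sum_k\alpha_kq(x_k)\Big|^2\le B^2\,\mathbb E_w\Big\|\phi_w(x)-\sum_k\alpha_k\phi_w(x_k)\Big\|^2\le B^2\Big(\|\rho\|^2+\epsilon^2(1+\|\alpha\|_1)^2\Big).$$
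This holds for all of $\mathcal Q^*$ at once, so the dependence of $q$ on the initialization is harmless.

By (3) and (4), $\|\rho\|\le\sqrt\lambda\,u$ and $1+\|\alpha\|_1\le4\sqrt n\,u$. Since $B\le R$, we have $4\sqrt n\,\epsilon B\le\frac12$. Thus $|q(x)-\sum_k\alpha_kq(x_k)|\le(\sqrt\lambda B+\frac12)u$. Also $|\alpha^\top\nu|\le u\|G\nu\|_{\Lambda^{-1}}$, so Lemma B.3 yields
$$|\alpha^\top y-q(x)|\le(\sigma-\tfrac12)u.\tag{9}$$

Adding (8) and (9) gives $|F_h^i(x)-q(x)-Z_i|\le\sigma u$ for every $i$. Take the minimum over $i$ and use (6). ∎

## C Proofs of the Lemmas in Section B

### C.1 Proof of Lemma B.1

Apply Lemma E.1 to the $m/2$ independent neurons with tolerance $\epsilon^2$. By (1), $m\epsilon^4\ge C^{2/3}d\,m^{1/3}$, so the failure probability is at most $8m^{2d+2}e^{-m\epsilon^4/64}\le m^{-2}$. On the good event, the fraction of neurons in any intersection of two closed half-spaces is within $\epsilon^2$ of its Gaussian measure.

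The product $\langle g(x),g(x')\rangle$ is $x^\top x'$ times the fraction of neurons in $\{w:w^\top x\ge0,\ w^\top x'\ge0\}$. This proves (a).

The quantity $\|g(x;W_0+\theta)-g(x)\|^2$ is the fraction of neurons whose activation at $x$ changes. Put $\beta=\epsilon^2/\sqrt d$. Such a neuron either starts in the slab $\{|w^\top x|\le\beta\}$ or moves by more than $\beta$. The slab has Gaussian measure at most $\epsilon^2$, so it contains a fraction at most $2\epsilon^2$. The fraction moving by more than $\beta$ is at most $9R^2/(m\beta^2)\le\epsilon^2$. This proves (b).

Integrating (b) along the segment from $W_0$ to $W_0+\theta$, on which $f$ is piecewise linear, proves (c). ∎

### C.2 Proof of Lemma B.2

The matrix $T=\Lambda^{-1}[G,\sqrt\lambda I]$ satisfies $TT^\top=\Lambda^{-1}\preceq I$. Hence $\|\theta^*\|\le\|(z,\sqrt\lambda c)\|\le R$, and $\theta_0=0$ is within distance $R$ of $\theta^*$.

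Let $f_j$ and $G_j$ collect the outputs and gradients at the training inputs at iterate $j$. The gradient of the loss is $\Lambda(\theta_j-\theta^*)+e_j$, where
$$e_j=(G_j-G)(f_j-z)+G(f_j-G^\top\theta_j).$$
If $\|\theta_j\|\le3R$, then $\|f_j\|\le3R\sqrt n$, and (b) and (c) give
$$\|e_j\|\le2\epsilon\sqrt n\cdot4R\sqrt n+\sqrt n\cdot6\epsilon R\sqrt n=14n\epsilon R.$$
Since $I\preceq\Lambda\preceq(\lambda+n)I$, we have $\|I-\eta\Lambda\|\le1-\eta$. Induction now gives
$$\|\theta_j-\theta^*\|\le(1-\eta)^jR+14n\epsilon R\le2R,$$
which also maintains the hypothesis $\|\theta_j\|\le3R$. At $j=J$ the distance is at most $15n\epsilon R$. Part (c) adds at most $6\epsilon R$. ∎

### C.3 Proof of Lemma B.3

First consider a run with a nonrandom noise level. The blocks $\mathcal I_H,\dots,\mathcal I_{h+1}$ precede $\mathcal I_h$, so $\bar V$ is determined by the learner's seeds and the trajectories before $\mathcal I_h$. Given the seeds and the data up to and including $x_k$, the variable $\nu_k$ is centered and lies in an interval of length $H+1$. By Lemma E.2, with probability at least $1-\delta'$,
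$$\|G\nu\|_{\Lambda^{-1}}^2\le\tfrac14(H+1)^2\big(\log\det(\Lambda/\lambda)+2\log(1/\delta')\big).\tag{10}$$

Apply this to every $h$ and to the runs with levels $\sigma(t)$, $t=0,1,\dots$, all using the same seeds. Take $\delta'=e^{-t}\delta/(6H)$, so that the failure probabilities sum to less than $\delta/3$. The actual run is the one with $t=\lfloor\gamma\rfloor$. For that run, (5) bounds the right side of (10) by
$$\tfrac14(H+1)^2\big(3t+2+2\log(6H/\delta)\big)\le(H+1)^2\big(t+2+2\log(3H/\delta)\big)=(\sigma-1-\sqrt\lambda B)^2.$$

In the two other cases of Remark 2, use (10) once per $h$ with $\delta'=\delta/(3H)$. For nonrandom $t\ge\gamma$ it applies directly. For independent trajectories, first condition on the seeds, on $x_1,\dots,x_n$, and on all trajectories outside $\mathcal I_h$. This fixes $\gamma$ and $\bar V$, and leaves the $\nu_k$ independent and centered. ∎

## D Proof of Proposition 1

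We place a kink of the reward between two observed inputs. A network with randomly shifted weights is too smooth to cover the resulting bias.

**The instance.** Let $\tau=n^{-1/4}$ and $\Delta=\tau\cos\tau/(4\pi)$. State $s$ has actions $x_0=e_1$ and $x_*=e_3$. A second state has actions $x_\pm=(\cos\tau,\pm\sin\tau,0)$. All transitions lead to $s$. The rewards are deterministic:
$$r(x_0)=0,\qquad r(x_*)=\Delta,\qquad r(x_\pm)=2\Delta.$$
The initial state is $s$ with probability $1/3$, and the logged inputs are uniform on $\{x_+,x_-,x_*\}$. Assumption 5.2 holds with $\kappa=2$.

In Definition 2, the constant $v=2a$ represents $x\mapsto a^\top x$, and $v(w)=e_1\mathbf 1\{e_1^\top w<0\}$ represents $\omega(x)=e_1^\top x\,\angle(x,e_1)/(2\pi)$. On $\mathcal X$,
$$r(x)=\omega(x)+\Delta e_3^\top x,\qquad1=(e_1+e_3)^\top x+\frac{1-\cos\tau}{2\Delta}\,\omega(x).$$
Each $\mathbb B_1V$ is $r$ plus a constant in $[0,2]$. It therefore has a representation with $\|v\|\le1+4\sqrt2+\mathcal O(\tau)<10$, which proves completeness.

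With probability tending to one, each logged input occurs at least $n/4$ times. Condition on such data. The Gram matrix has rank at most three, so $\sigma=\mathcal O(\sqrt{\log n})$. Also $M$ is constant and $u_1(x_*)^2\le4/n$, so the claimed bound at $s$ is $\mathcal O(\sqrt{\log n/n})$. It suffices to analyze one ensemble member. Below, $\mathcal O_P$ and $o_P$ denote orders in probability.

**Step 1: Linearizing around moving centers.** Put
$$U_j=W_0-\big(1-(1-\eta\lambda)^j\big)\zeta,\qquad U_\infty=W_0-\zeta.$$
In each half of $U_j$, the neurons are i.i.d. centered isotropic Gaussians with coordinate variance between $1/3$ and $1/3+\sigma^2$. The proof of Lemma B.1 applies to each half, since scaling up preserves the measure of cones and decreases that of slabs. Take $R=n^3$ and $\epsilon=n^{-6}$. With probability tending to one, (a)–(c) hold around $U_\infty$ and around every $U_j$ with $j\le n^2$.

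For any function $\chi$ of a neuron of $U_j$, independence of the signs across pairs gives
$$\mathbb E\Big(m^{-1/2}\sum_lb_l\chi(w_l)\Big)^2\le2\,\mathbb E\chi(w_1)^2.\tag{11}$$
Thus $\mathbb Ef(x;U_j)^2=\mathcal O(\sigma^2)$. By Chebyshev's inequality and a union bound, we may assume that $|f(x;U_j)|\le n^{5/4}$ for all these centers and all $x\in\mathcal X$. We may likewise assume that all perturbed targets $z_k=r(x_k)+\xi_k$ satisfy $|z_k|\le n$.

Let $W_j$ be the iterates, $G_j$ their gradient matrices, and $E_j=W_j-U_j$. While $\|E_j\|\le3R$, parts (b) and (c) express the training outputs as $G_j^\top E_j+o_j$, with $\|o_j\|_\infty\le n^{5/4}+12\epsilon R$. The update becomes
$$E_{j+1}=(I-\eta\lambda I-\eta G_jG_j^\top)E_j+\eta G_j(z-o_j).$$
For large $n$, this gives $\|E_{j+1}\|\le(1-\eta)\|E_j\|+2\eta n^{9/4}$. Hence $\|E_j\|\le2n^{9/4}$ for $j\le n^2$. Since $m$ is polynomial in $n$, we also have $\|U_{n^2}-U_\infty\|\le e^{-\eta n^2}\|\zeta\|=o_P(1)$. Therefore $\|W_{n^2}-U_\infty\|\le R/2$ with probability tending to one.

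**Step 2: The trained predictor.** Put $\varphi=f(\cdot;U_\infty)$. Apply Lemma B.2 to the last $n^2$ steps, with base point $U_\infty$, network $f-\varphi$, targets $z_k-\varphi(x_k)$, and $c=0$. These targets have norm at most $R/2$, so the starting point is within $R$ of $\theta^*$. Grouping equal inputs gives
$$F(x)=\varphi(x)+\sum_{x'\in\{x_+,x_-,x_*\}}a_{x'}(x)\big(r(x')+\bar\xi_{x'}-\varphi(x')\big)+\mathcal O(n^{-2}).\tag{12}$$
Here $\bar\xi_{x'}=\mathcal O_P(\sigma n^{-1/2})$ is the mean perturbation at $x'$, and $a(x)=(\Gamma+\lambda N^{-1})^{-1}\Gamma_x$. The diagonal matrix $N$ holds the three counts, $\Gamma$ is the Gram matrix of the three logged features at $U_\infty$, and $\Gamma_x$ lists their inner products with $g(x;U_\infty)$.

At angle $t$, the kernel $K_{ntk}$ equals $k(t)=(\pi-t)\cos t/(2\pi)$. It vanishes between $x_*$ and the other inputs. Its Gram matrix on the three logged inputs has least eigenvalue $k(0)-k(2\tau)\asymp\tau$. Moreover,
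$$\frac{k(\tau)}{k(0)+k(2\tau)}=\frac12+\mathcal O(\tau^2).$$
By (a), regularization and finite width change the weights by $\mathcal O(1/(n\tau))$. Thus
$$a(x_0)=(\tfrac12,\tfrac12,0)+\mathcal O(n^{-1/2}),\qquad a(x_*)=(0,0,1)+\mathcal O(n^{-1/2}).$$
Substituting in (12) gives $F(x_*)=\Delta+o_P(\Delta)$ and
$$F(x_0)=2\Delta+\Big[\varphi(x_0)-\tfrac12\varphi(x_+)-\tfrac12\varphi(x_-)\Big]+o_P(\Delta).$$

**Step 3: The perturbation is too small.** Let $\chi(w)$ be the same second difference for a single ReLU. We always have $|\chi(w)|\le\tau\|w\|$. We have $|\chi(w)|\le\tau^2\|w\|$ unless $w^\top x_+$ and $w^\top x_-$ have opposite signs. That event has probability $2\tau/\pi$ and is independent of $\|w\|$. By (11), the bracket is $\mathcal O_P(\sigma\tau^{3/2})=o_P(\Delta)$.

Every member therefore predicts $(2+o_P(1))\Delta$ at $x_0$ and $(1+o_P(1))\Delta$ at $x_*$. With probability tending to one, the policy chooses $x_0$ and loses $\Delta\ge n^{-1/4}/13$. ∎

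Padding a $d$-dimensional $\zeta$ with zeros fails on the same instance. In that case Lemma B.2 gives (12) directly at the base point $W_0$, with $\varphi=-\langle g(\cdot),\zeta\rangle=\mathcal O_P(\sigma m^{-1/2})$.

## E Support Lemmas

**Lemma E.1 (VC inequality).** *Let $w_1,\dots,w_N$ be i.i.d. in $\mathbb R^d$, and let $\mathcal C$ be the class of intersections of two closed half-spaces. For $t>0$,*
$$\Pr\Big(\sup_{D\in\mathcal C}\Big|\frac1N\sum_l\mathbf 1\{w_l\in D\}-\Pr(w_1\in D)\Big|>t\Big)\le8(N+1)^{2d+2}e^{-Nt^2/32}.$$

This is Theorem 12.5 of Devroye et al. (1996), combined with Sauer's bound $(N+1)^{d+1}$ on the number of subsets cut out by one half-space.

**Lemma E.2 (Abbasi-Yadkori et al., 2011).** *Let $g_1,\dots,g_n$ be predictable vectors. Let $\nu_1,\dots,\nu_n$ be martingale differences, each conditionally confined to an interval of length $2b$. Put $G=[g_1,\dots,g_n]$ and $\Lambda=\lambda I+GG^\top$. With probability at least $1-\delta'$,*
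$$\|G\nu\|_{\Lambda^{-1}}^2\le b^2\big(\log\det(\Lambda/\lambda)+2\log(1/\delta')\big).$$

*Proof.* For fixed $\theta$, applying Hoeffding's lemma successively gives
$$\mathbb E\exp\big(\theta^\top G\nu/b-\|G^\top\theta\|^2/2\big)\le1.$$
Averaging over $\theta\sim\mathcal N(0,I/\lambda)$ yields
$$\mathbb E\Big[\det(\Lambda/\lambda)^{-1/2}\exp\big(\|G\nu\|_{\Lambda^{-1}}^2/(2b^2)\big)\Big]\le1.$$
Markov's inequality completes the proof. ∎
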